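# Removing the Range from Multi-Agent Search in Cooperative Partially Observable Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Online search gives large gains in cooperative games such as Hanabi, but when several agents search, each must account for the searches of the others. The SPARTA algorithm of Lerer et al. does so by repeating a search for every private history in the partner's *range*, a set that grows exponentially with the hidden information. We determine which patterns of observation allow this step to be removed in games with public actions.

Call the set of agents who see a piece of information its *audience*. If every two audiences are nested or disjoint, all agents can search with exact beliefs at a cost independent of the range. The cost is polynomial in the horizon, the number of samples per search, and the likelihood ratio between the search policy and a fixed reference policy. If some two audiences cross, there are games of length $O(\log^2R)$ in which SPARTA with max range $R$ gains nearly $1/2$, while every procedure with $o(R)$ rollouts gains nearly nothing. Enumerating the range is then optimal up to polylogarithmic factors. Hanabi's pattern of observation is of the first kind with two players and of the second kind with three or more.

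## 1 Introduction

A person who works with a partner learns from what the partner does, and also from what the partner declines to do. If the partner follows a convention, this inference only requires knowing the convention. If the partner deliberates, one must ask what that deliberation would have produced in situations that never occurred. The deliberation in turn involved reasoning about one's own earlier choices.

SPARTA (Lerer et al. 2020) turns this reasoning into an algorithm. A team agrees on a *blueprint* policy, and each agent improves on it using rollouts from its beliefs. To keep those beliefs correct, all agents run *range-search*: they repeat each search for every private history consistent with the public one. In two-player Hanabi there can be about ten million such histories, and with more players Lerer et al. ran only single-agent search. They left open how to search in games with much larger ranges.

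The direct alternative is to sample the partner's history and simulate the partner's earlier searches. Each of those searches needs samples of its own, so the cost is exponential in the length of the game. We ask whether both the range and this recursion can be avoided.

The answer depends on who sees what. When the audiences are nested or disjoint, we give an algorithm, *pooled search*, whose exponent depends on the depth of the nesting and not on the length of the game. Its belief samples are exact. For two agents who each deviate from the blueprint at most a fixed number of times, it takes polynomially many rollouts however large the range is.

For every other family of audiences, we prove a lower bound linear in the range, even when search deviates at most once per game. This bound applies to the *value* achieved. It therefore also covers methods that use approximate beliefs, deeper search, or new conventions.

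## 2 Related Work

SPARTA draws on the common-information approach to decentralized control (Nayyar, Mahajan, and Teneketzis 2013). Zhang, Miehling, and Başar (2019) combine that approach with tree search over prescriptions, which assign an action to every private history.

Several later methods reduce the cost. Learned Belief Search (Hu et al. 2021) samples from a model of the blueprint's beliefs, and its authors note that it is unsound when several agents search. Fickinger et al. (2021) and Sokota et al. (2022) fine-tune policies and belief models online, so their accuracy depends on function approximation. Sokota et al. (2024) let all agents search with the blueprint's beliefs and prove improvement for sufficiently small mirror descent steps. To our knowledge, no earlier method provides the true beliefs of several searching agents at polynomial cost without a range, and no rollout lower bound for multi-agent search was known.

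Nested sampling of other agents' reasoning, at a cost exponential in the depth, appears in Aaronson (2005) and Doshi and Gmytrasiewicz (2009). Hązła et al. (2021) prove that Bayesian decisions in large networks are hard, and give an efficient enumerative algorithm for transitive networks. Solinas et al. (2023) show that finding even one history consistent with public observations can be intractable. Our lower bound is unconditional, uses three agents, and makes belief computation for any known policy free.

We use several known ideas. Public actions preserve the independence of private information, as in Mahajan (2013) and in SPARTA's own Hanabi implementation. Inference from silence is familiar from the muddy children puzzle (Fagin et al. 1995). Our hard games combine locally random linear constraints (Bogdanov, Obata, and Trevisan 2002; Tulsiani 2009), coset coding (Ozarow and Wyner 1984), and difference labelings of graphs (Rosa 1967).

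## 3 Background

**Games.** There are $n$ agents, $T$ turns, and a finite action set $\mathcal A$ with $|\mathcal A|\ge2$. Agent $i(t)$ acts at turn $t$. Let $\mathcal F$ be a family of nonempty subsets of $[n]$ that contains $[n]$. Each $S\in\mathcal F$ is the *audience* of a *channel*, a time-stamped list of symbols from finite alphabets that exactly the members of $S$ observe. The channel of $[n]$ is the public history, and all actions are written there.

The trajectory $\tau_t$ consists of all channels just before action $t$. The action-observation history (AOH) $\tau^i_t$ consists of the channels that $i$ observes. The *view* $\tau_t^S$ consists of the channels $S'\supseteq S$. The *range* is the set of AOHs of the acting agent that have positive probability given the public history.

Chance moves occur between actions on a fixed schedule. Each has a source $S\in\mathcal F$ and writes one symbol to channel $S$ and one to the public history. The joint law of these symbols depends only on the current view of $S$. The team finally receives a reward in $[-1,1]$, which is an arbitrary function of the whole trajectory. We call this a game of *type* $\mathcal F$.

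The family $\mathcal F$ is *laminar* if any two audiences are nested or disjoint. It then forms a tree under inclusion with root $[n]$. Its *height* $h$ is the largest number of edges on a path down from the root. With two agents, every family is laminar and $h\le1$.

**Search.** A *search rule* maps an AOH and $M$ sampled trajectories to an action distribution. It may also use random numbers and the agent's own earlier action distributions.

The agents share seeds $\omega_1,\dots,\omega_T$, independent of each other and of the game. A *multi-agent search* is a random joint policy $\pi$ with two properties:

- Its turn-$t$ part is determined by $\omega_{\le t}$.
- Conditional on $\omega_{<t}$, at every turn-$t$ AOH of positive probability it applies the rule to $M$ independent samples from the true belief $P^\pi(\tau_t\mid\tau^i_t)$.

Samples at different AOHs may be dependent. Range-search is one way to compute such a policy. Values $V_\pi$ are averaged over the seeds.

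Two rules will serve as examples. Both estimate $\hat Q(a)$ by taking action $a$ in each sampled trajectory and then rolling out the blueprint $\pi_b$.

- The **threshold rule** uses a deterministic blueprint. It plays the best action if its estimate exceeds that of the blueprint action by more than $\theta>0$ and the agent has deviated fewer than $k$ times. Otherwise it follows the blueprint. For $k=T$ this is SPARTA's rule, without its rollout pruning.
- The **soft rule** (Jacob et al. 2022; Sokota et al. 2024) uses a blueprint with full support and plays $\pi(a)\propto\pi_b(a)e^{\eta\hat Q(a)}$. We add a cap. Let $\ell_i$ be the sum of $\ln(\pi/\pi_b)$ over agent $i$'s past actions. The agent follows the blueprint once $|\ell_i|\ge\lambda$.

**Cost.** Each rollout evaluates the reward once. In our lower bounds, a *team procedure* knows everything about the game except the reward, which each agent may evaluate on any trajectories it chooses. Agents have shared randomness and unlimited computation, but communicate only through the game.

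## 4 Method

Fix a *reference policy* $\rho$ with full support, for example the blueprint with occasional random actions. For an audience $C$, define

$$L^C_t=\prod_{s<t,\ i(s)\in C}\frac{\pi(a_s\mid\tau_s^{i(s)})}{\rho(a_s\mid\tau_s^{i(s)})}.$$

We set $\pi=\rho$ at AOHs of probability zero. A rule is **$\Lambda$-bounded** if every policy it can produce satisfies $L_t^C\le\Lambda L_s^C$ for all $s\le t$, all trajectories, and all audiences $C\ne[n]$. Thus $\ln\Lambda$ limits how surprising the searchers' actions can be to someone who expects $\rho$.

### 4.1 Two-Agent Search

With two agents, the private channels are independent given the public history. Agent 1's belief about agent 2's channel is therefore the same at all of agent 1's AOHs. One list of $M$ samples, which we call a *pool*, serves all of them, and the shared seed makes that pool common knowledge.

To build a pool at turn $t$, we propose private histories from the reference belief and correct them by rejection sampling. Testing a proposal requires the searches its owner would have run on earlier turns. Those searches use pools that have already been built, so they require no new belief samples.

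### 4.2 Search with Laminar Audiences

Let $S(i)$ be the smallest audience containing $i$, so that $\tau_t^i=\tau_t^{S(i)}$. The *branch* of $C$ is the content of all channels $S'\subseteq C$. A *side audience* of $S$ is an audience that does not contain $S$ but whose parent does. The branches of the side audiences are exactly what the view of $S$ omits.

Pooled search keeps a pool for each turn, each audience $C\ne[n]$, and each view of $C$'s parent. It builds a pool only when that pool is requested. Testing a proposal for $C$ can now require pools at new views, but only strictly lower in the tree. Appendix A gives the listing.

The algorithm uses a *reference sampler*, which draws a branch from its law under $\rho$ given the parent's view. This sampler never evaluates the reward, so our rollout bounds need no assumption about it. Bounds on running time require it to be efficient, just as single-agent search requires an efficient belief sampler.

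### 4.3 Soundness and Cost Bounds for Search

Our main theorem says that the range can be removed at polynomial cost exactly when the audiences are laminar.

**Theorem 1.** *Fix a family $\mathcal F$.*

*(i) Suppose $\mathcal F$ is laminar with height $h$. For every game of type $\mathcal F$ and every $\Lambda$-bounded rule, pooled search executes a multi-agent search. Each agent's expected number of rule applications and reference samples per game is at most*

$$nT\,(1+M\Lambda T)^h .$$

*(ii) Suppose $\mathcal F$ is not laminar. For every $\epsilon>0$ there are $c,\theta>0$ such that the following holds for arbitrarily large $R$. There is a set of games of type $\mathcal F$ that differ only in their rewards. They have two actions, $T=O(\log^2R)$ turns, $O(\log R)$ hidden bits, and a common deterministic blueprint of value $0$. Moreover:*

- *(a) For some $M=O(\log R)$ and any $k\ge1$, every multi-agent search with the threshold rule has value at least $1/2-\epsilon$ in each game. SPARTA with max range $R$ executes such a search with $O(R\log^3R)$ rollouts.*
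- *(b) Any team procedure that makes at most $cR$ reward evaluations in expectation in each game has value at most $\epsilon$ in one of them.*

The implied constants in (ii) depend on $\epsilon$. SPARTA with *max range* $R$ follows the blueprint on turns when the range has more than $R$ elements. The proof is in Appendix C.

Both example rules are bounded, and both retain SPARTA's improvement guarantee.

**Proposition 1.** *Let $\xi=2T\sqrt{2\ln|\mathcal A|/M}$, and let $\bar n$ be the largest size of an audience other than $[n]$. With either rule, a multi-agent search satisfies $V_\pi\ge V_{\pi_b}-\xi$.*

- *The threshold rule is $\Lambda$-bounded with $\Lambda=\big(e(|\mathcal A|-1)(1+T/k)\big)^{k\bar n}$. The probability that some agent exhausts its budget is at most $(2+\xi)/(k\theta)$.*
- *The soft rule is $\Lambda$-bounded with $\Lambda=e^{2(\lambda+\eta)\bar n}$. The probability that some agent reaches its cap is at most $(\eta(2+\xi)+2n)/\lambda$.*

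In particular, with $k=1$ the quantities $T$, $M$ and $\Lambda$ in Theorem 1(ii) are all polylogarithmic in $R$. No polynomial in these quantities bounds the cost for a non-laminar family.

## 5 Implementing Pooled Search for Hanabi

In Hanabi, the audience of a hand is everyone except its holder. With three or more players these audiences cross. Theorem 1(ii) applies to this pattern of observation, although it makes no claim about Hanabi's particular scoring rule.

With two players the audiences are laminar, but each draw depends on both hands through the shared deck. We correct for this as follows. Define a *proxy game* in which a card for one hand is drawn from the full deck minus that hand and the revealed cards. Draws after impossible histories are defined arbitrarily. The proxy game has laminar type.

Let $\mu(\tau_t)$ be the ratio of the true chance probabilities to the proxy ones. Let $\kappa$ bound $\mu$ over the turns on which we search. Run pooled search for the proxy game with the following rule:

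1. Keep each of the $M$ samples with probability $\mu/\kappa$.
2. If at least $N$ remain, apply the threshold rule to the first $N$, with rollouts in the true game.
3. Otherwise follow the blueprint.

**Proposition 2.** *The retained samples are independent draws from the true Hanabi belief. On each turn, too few remain with probability at most $\kappa N/(M+1)$. The expected cost is at most $\kappa$ times the bound of Theorem 1(i). With deck size $D$, hand size $m$, and at most $j$ replacement draws, one can take*

$$\kappa=\binom Dm\Big/\binom{D-m-j}{m}.$$

For the standard deck, this $\kappa$ is below $1.74$ at the deal and below $40$ after twenty draws. The bound becomes weak as the deck runs out.

## 6 Results

For two agents, Theorem 1(i) gives $O(\Lambda M^2T^2|\mathcal A|)$ rollouts per game with either example rule. For the soft rule, once $\xi\le1$, the value of $\Lambda$ needed to make the cap unlikely depends on neither the horizon nor the range.

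The upper bound has two potentially large factors: $\Lambda$, which is exponential in the deviation budget, and the power $h$. Neither can be dropped.

**Proposition 3.** *Let $T=k\ell+1$ and $K=((|\mathcal A|-1)\ell)^k$. There are two-agent games in which multi-agent search with budget $k$ and threshold $\theta<1/(2k)$ has value $1$. Any team procedure with at most $K/32$ expected reward evaluations in each game has value at most $7/8$ in one of them.*

Here $K\ge\Lambda/(3e)^k$ for the $\Lambda$ of Proposition 1. The linear dependence on $\Lambda$ for two agents is thus necessary for every fixed $k$.

**Proposition 4.** *Fix a laminar family of height $h\ge1$. For arbitrarily large $M$, there are games of this type, with $T$ and $\Lambda$ bounded in terms of $h$, in which executing multi-agent search with a threshold rule requires $\Omega((M/\log M)^{h/2})$ expected reward evaluations in the worst case.*

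The optimal exponent of $M$ is therefore $\Theta(h)$. The proofs of all four propositions are in Appendix B.

The proof of Theorem 1(ii) uses a third agent only to correlate the information of the other two. If chance may deal correlated observations directly, the same lower bound holds with two agents. Range-search is thus also nearly optimal for general two-agent Dec-POMDPs.

## 7 Conclusions

We classified the observation patterns under which a team can search with exact beliefs without enumerating a range. Laminar audiences allow it, with an exponent set by their height. A single crossing pair forces a cost linear in the range in the worst case, for any method that obtains the gains of search.

We have not run experiments, and for large deviation budgets our worst-case bound can exceed the cost of range-search in standard Hanabi. Our exactness claim also assumes an exact reference sampler. How the errors of a learned sampler propagate through the pools remains open.

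## A Search Algorithm Listing

Split $\omega_t$ into independent streams: one for the rule and one for each audience $C$. Both functions store their results and are evaluated at most once per argument. In the real game, the acting agent draws its action from `Act` at its actual AOH.

```
Act(t, AOH of agent i):
    for each side audience C of S(i):
        y[C,1..M] <- Pool(t, C, view of C's parent within the AOH)
    for j = 1..M:
        sample[j] <- the AOH together with y[C,j] for all these C
    return the rule's action distribution on sample[1..M]

Pool(t, C, v):
    start the random stream for (t, C) from its beginning
    until M proposals have been accepted:
        draw a branch y from the reference sampler given v
        draw U uniformly from (0,1];  L <- 1
        for s = 1..t-1:
            if L < U: reject y and go to the next proposal
            if i(s) is in C:
                x <- AOH of i(s) at turn s within (v, y)
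                L <- L * Act(s, x)(a_s) / rho(a_s | x)
        accept y if L >= Lambda * U
    return the accepted proposals
```

## B Additional Results

**Proof of Proposition 1.** We first bound the ratios. For the threshold rule, let $\rho$ follow the blueprint with probability $1-\alpha$, where $\alpha=k/(T+k)$, and otherwise choose another action uniformly. Over any interval of turns, one agent's ratio is at most

$$(1-\alpha)^{-T}\left(\frac{|\mathcal A|-1}{\alpha}\right)^k\le\big(e(|\mathcal A|-1)(1+T/k)\big)^k.$$

For the soft rule take $\rho=\pi_b$. Each action changes $\ell_i$ by at most $2\eta$, and $\ell_i$ is constant after leaving $(-\lambda,\lambda)$. It therefore increases by at most $2\lambda+2\eta$ over any interval. In both cases, multiply over the agents in $C$.

For the value bounds we follow the argument of Lerer et al. Let $Q(a)$ be the expected blueprint return after action $a$ under the true belief. Telescoping the blueprint value of the trajectory gives

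$$V_\pi-V_{\pi_b}=\sum_t\mathbb E\sum_a(\pi(a)-\pi_b(a))Q(a).$$

For the threshold rule, each estimated advantage over the blueprint action is a mean of $M$ independent variables in $[-2,2]$. By the subgaussian maximal inequality, the largest overestimate has expectation at most $\xi/T$. Hence

$$V_\pi-V_{\pi_b}\ge\theta\,\mathbb E[\text{number of deviations}]-\xi.$$

The left side is at most $2$, so Markov's inequality bounds the probability of exhausting a budget.

The soft rule maximizes $\sum_a\pi(a)\hat Q(a)-\mathrm{KL}(\pi\|\pi_b)/\eta$. Its estimated gain is thus at least $\mathrm{KL}(\pi\|\pi_b)/\eta$, and the same argument gives

$$V_\pi-V_{\pi_b}\ge\eta^{-1}\sum_i\mathbb E\ell_i-\xi,$$

where $\ell_i$ is evaluated at the end of the game and $\mathbb E\ell_i\ge0$. Since $\mathbb Ee^{-\ell_i}=1$, we have $\mathbb E|\ell_i|\le\mathbb E\ell_i+2$. Markov's inequality completes the proof. ∎

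**Proof of Proposition 2.** For every policy, true trajectory probabilities equal proxy probabilities times $\mu$. Rejection sampling therefore gives the true belief, and expected cost grows by at most a factor $\kappa$.

If an AOH has retention probability $p$, its true probability is $\kappa p$ times its proxy probability. The bound on the probability of too few samples follows from

$$p\Pr[\mathrm{Bin}(M,p)<N]=\sum_{l<N}\frac{l+1}{M+1}\Pr[\mathrm{Bin}(M+1,p)=l+1]\le\frac N{M+1}.$$

To bound $\mu$, deal one hand first. For that hand the two games agree. At each later draw, the proxy deck also contains the $m$ cards of the other hand, so it has at least as many copies of the drawn card. Consequently

$$\mu\le\prod_{l=0}^{m+j-1}\frac{D-l}{D-m-l}=\binom Dm\Big/\binom{D-m-j}m.\qquad∎$$

**Proof of Proposition 3.** Agent 1 privately sees a uniform $x\in[K]$ and plays $k$ phases of $\ell$ turns. One action is called *pass*, and the blueprint always passes. A *message* specifies one turn and one non-pass action in each phase, so there are $K$ messages. On the last turn, agent 2 reports a bit by passing or not.

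The reward depends on a bijection $f$ from $[K]$ to messages and a function $g:[K]\to\{0,1\}$. Each phase played exactly as in $f(x)$ earns $1/(2k)$. If all phases are correct and agent 2 reports $g(x)$, the team earns another $1/2$.

The next correct deviation always gains at least $1/(2k)$ over the blueprint, and no other deviation by agent 1 gains anything. Search therefore sends $f(x)$. Agent 2's belief is then concentrated on $x$, and the value is $1$.

Now draw $f$ and $g$ uniformly. One reward evaluation reveals at most one pair $(f(x'),g(x'))$. Given the message $f(x)$, an algorithm with at most $K/4$ evaluations examines $x$ with probability at most $1/4$. It thus reports $g(x)$ with probability at most $5/8$. By Markov's inequality, agent 2 exceeds $K/4$ evaluations with probability at most $1/8$. The average value is at most $\frac12+\frac12(\frac58+\frac18)=\frac78$. ∎

**Proof of Proposition 4.** Take a chain $[n]=S_0\supsetneq S_1\supsetneq\dots\supsetneq S_h$. Relabel so that agent $j$ lies in $S_j$ but in no later set of the chain. For $j\ge1$, channel $S_j$ holds an independent symbol $x_j$, equal to $\bot$ with probability $1/2$ and otherwise uniform in $[b]$. Agent $j$ sees $x_1,\dots,x_j$.

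The agents act once each, in the order $h,\dots,0$, by passing or pressing. The blueprint passes. The first press determines the reward, which is $0$ if nobody presses. A press by agent $j$ earns $0$ if it has seen $\bot$. Otherwise:

- Agent $h$ earns a hidden bit $w(x_1,\dots,x_h)$.
- Agent $j<h$ earns $1$ if $x_{j+1}\ne\bot$ and $x_{j+2}=\bot$, and $0$ if not. Here $x_{h+1}=\bot$.

Identify sequences without $\bot$ with nodes of the $b$-ary tree. At an internal node, pressing earns $0$ in every sample if all children press. Otherwise its mean reward is at least $1/(4b)$. Take $\theta=1/(8b)$ and $M=\Theta(bh\log b)$. By a Chernoff bound and a union bound, with probability at least $0.9$ every node presses exactly when its value in the NAND tree with leaves $w$ is $1$.

When $x_1=\bot$, all earlier agents pass, and agent 0 must compute the root value with probability at least $0.9$. Choose $w$ so that the root is $0$ and every internal node of value $1$ has exactly one child of value $0$. There are then $b^{\lceil h/2\rceil}$ leaves whose individual flips change the root. Each must be read with probability at least $0.8$, and one reward evaluation reads at most one leaf. Finally, $T=h+1$, and the uniform reference gives $\Lambda\le2^{h+1}$. ∎

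## C Proof of Main Theorem

### C.1 Laminar Families

Fix a turn $t$ and an audience $C$ with parent $S$. Write $v=\tau_t^S$ and let $y$ be the branch of $C$. Let $g_C^\pi(v,y)$ be the product of the probabilities of all chance moves so far with source contained in $C$, and of all actions so far by agents in $C$. Each factor is determined by $(v,y)$. Put

$$Z_C^\pi(v)=\sum_yg_C^\pi(v,y),\qquad B^\pi_C(y\mid v)=\frac{g_C^\pi(v,y)}{Z_C^\pi(v)}.$$

By definition, $g_C^\pi=g_C^\rho L_t^C$.

**Lemma 1.** *Given a positive-probability view of any audience, the branches of its side audiences $C$ are independent with laws $B_C^\pi$. Moreover, $P^\pi(v,y)=G(v)g_C^\pi(v,y)$, where $G$ does not depend on the policies of agents in $C$.*

*Proof.* A trajectory's probability is a product of one factor per move. Assign each chance factor to its source and each action of agent $i$ to $S(i)$. The tree is the disjoint union of the path from the root to the given audience and the subtrees of its side audiences. Conditioning on the view fixes the factors on the path. The remaining factors form $\prod_Cg_C^\pi$, and each term involves a different branch. This proves the first claim.

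For the second claim, apply this decomposition to the parent of $C$ and sum over the other branches. ∎

**Lemma 2.** *Conditional on $\omega_{<t}$, and for every $v$ of positive probability, `Pool`$(t,C,v)$ terminates almost surely and returns $M$ independent samples from $B_C^\pi(\cdot\mid v)$. Hence `Act` defines a multi-agent search.*

*Proof.* We use induction on $t$. The policy before turn $t$ is fixed by $\omega_{<t}$.

A proposal calls `Act` at turn $s$ only if $L_s^C\ge U>0$. Its prefix then has $g_C^\pi>0$, so by Lemma 1 the AOH in that call has positive probability. All calls are therefore defined, and the variable $L$ equals $L_s^C$ at the test for turn $s$.

Early rejection never changes the outcome, because $L_s^C<U$ implies $L_t^C\le\Lambda L_s^C<\Lambda U$. Also $L_t^C\le\Lambda L_1^C=\Lambda$. A proposal $y$ is thus accepted with probability exactly $L_t^C/\Lambda$. Accepted proposals have law proportional to $g_C^\rho L_t^C=g_C^\pi$, and the overall acceptance probability is

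$$p(v)=\frac{Z_C^\pi(v)}{\Lambda Z_C^\rho(v)}>0.\tag{1}$$

Different audiences use independent streams. By Lemma 1, combining their pools gives $M$ independent samples from the true belief. Both functions are determined by their arguments and the seeds, so all agents compute the same policy. ∎

It remains to bound the cost. The probability $p(v)$ can be tiny at some views. We show that early rejection makes such views correspondingly rare.

Count one unit for each proposal and each rule application. Working upward from the leaves, define

$$W_S(t,v)=\sum_{C\text{ child of }S}\ \sum_{(y,U)}\Big(1+\sum_{s<t}\mathbf 1[L_s^C\ge U]\,H_C(s)\Big),$$

$$H_C(s)=1+\sum_{S'\in\mathcal F,\ S'\subseteq C}W_{S'}(s,\tau_s^{S'}).$$

Here $(y,U)$ runs over the proposals of `Pool`$(t,C,v)$, and the ratios and views are those of $(v,y)$. We set $W_S=0$ at views of probability zero.

An agent's total cost is at most $\sum_tH_{[n]}(t)$ evaluated on the real trajectory. To see this, consider a pool requested while a proposal for $C$ is tested at turn $s$. If that pool's parent is contained in $C$, it is counted in $H_C(s)$. Otherwise its view is an earlier part of $v$. That view came from the real trajectory, or from an enclosing proposal that had already passed the test for turn $s$. The pool is counted there, and it is built only once.

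Let $\overline W_S=\max_t\mathbb E\,W_S(t,\tau_t^S)$, where the expectation is over the seeds and play under $\pi$. Let $u_C=1+\sum_{S'\subseteq C}\overline W_{S'}$.

**Lemma 3.** *For every audience $S$, we have $\overline W_S\le M\Lambda T\sum_{C\text{ child of }S}u_C$.*

*Proof.* Fix $t$ and a child $C$, and condition on $\omega_{<t}$. This fixes the earlier policy and the functions $W_{S'}(s,\cdot)$ for $s<t$. The proposals are independent and identically distributed, and their number is a stopping time with mean $M/p(v)$.

Let $\pi'$ follow $\rho$ for agents in $C$ and $\pi$ for all others. By (1) and Lemma 1, every $v$ of positive probability satisfies

$$P^\pi(v)\,\frac{B_C^\rho(y\mid v)}{p(v)}=\Lambda\,G(v)\,g_C^\rho(v,y)=\Lambda P^{\pi'}(v,y).$$

Apply Wald's identity, average over $v$, and use $\Pr_U[U\le L_s^C]\le L_s^C$. The expected contribution of $C$ is at most

$$M\Lambda\Big(1+\sum_{s<t}\mathbb E_{\pi'}\big[L_s^CH_C(s)\big]\Big).$$

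The quantity $H_C(s)$ depends only on $\tau_s$, and $P^{\pi'}(\tau_s)L_s^C=P^\pi(\tau_s)$. Each term of the sum therefore equals $\mathbb E_\pi H_C(s)$. Averaged over the seeds, this is at most $u_C$. Since $u_C\ge1$, the lemma follows. ∎

A leaf has $u_S=1$. For any other audience, Lemma 3 gives

$$u_S=1+\overline W_S+\sum_{C\text{ child}}(u_C-1)\le(1+M\Lambda T)\sum_{C\text{ child}}u_C.$$

There are at most $n$ leaves, so $u_{[n]}\le n(1+M\Lambda T)^h$. The expected total cost is at most $Tu_{[n]}$. This proves part (i). ∎

### C.2 Non-Laminar Families

We hide an assignment in a table that looks uniform to anyone who reads a small fraction of it. We then build a game in which the searches across the range decode the assignment. We prove the claims with $O(\epsilon)$ in place of $\epsilon$, which suffices after rescaling.

**The decoding circuit.** We use the following result of Spielman (1996). There is an absolute $\delta_0>0$ such that, for all large $m$, some linear map $E:\mathbb F_2^m\to\mathbb F_2^{m'}$ with $m'=O(m)$ has these properties:

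- Every nonzero input has an image of Hamming weight at least $\delta_0m$.
- $E$ is computed by a circuit of parity gates with $O(m)$ wires and depth $O(\log m)$.

An entry of $E$ is the parity of the number of paths between an input and an output. Reversing the wires therefore computes $w\mapsto\sigma=E^\top w$. Replace large fan-ins and fan-outs by binary trees, and implement all gates by NANDs.

This gives a NAND circuit with fan-in and fan-out at most two, depth $O(\log^2m)$, and at most $c_0m$ wires for an absolute constant $c_0$. For each coordinate $z$ and bit $b$, we include an output gate $(z,b)$, called a *literal*, with value $\sigma_z+b$ in $\mathbb F_2$. Delete gates that lead to no output.

Fix a power of two $d\ge4$ with

$$c_0/d\le\epsilon,\qquad\sqrt{\ln(6d+3)/(2d)}\le\epsilon.$$

Let $J=\mathbb F_2^{\log_2d}$ and $m=dp$, with $p$ a large integer. Index the coordinates of $\sigma$, called *variables*, by $J\times[p]$. There are also $m$ *clauses*. Clause $a$ contains one variable $\Gamma_j(a)\in\{j\}\times[p]$ for each $j\in J$, and each map $\Gamma_j$ is $d$-to-one. Put $\delta=\min\{\delta_0,1/(4e^3d^3)\}$.

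**Lemma 4.** *The maps can be chosen so that every nonempty set of at most $\delta p$ clauses has a clause with at least $d-3$ variables that occur nowhere else in the set.*

*Proof.* Choose the maps independently and uniformly. Expose the $ds$ variables of $s\le\delta p$ fixed clauses one at a time. Each repeats an earlier variable with conditional probability at most $sd/(dp-s)\le2s/p$. The probability that some $s$ clauses have at least $2s$ repeats is at most

$$\binom{dp}{s}\binom{ds}{2s}\Big(\frac{2s}p\Big)^{2s}\le\Big(\frac{e^3d^3s}{p}\Big)^s\le4^{-s}.$$

These bounds sum to less than one. For some choice of maps, every such set therefore covers more than $(d-2)s$ variables. More than $2(d-2)s-ds=(d-4)s$ of these occur exactly once, so some clause contains at least $d-3$ of them. ∎

**The table.** Fix such maps. A *table* has as its entries the bits of $w\in\mathbb F_2^{m'}$ and one row $\beta_a\in\mathbb F_2^J$ per clause. To draw a *planted* table, choose $w$ uniformly and set $\sigma=E^\top w$. For each clause, independently choose one of the $2d$ affine functions $f_a:J\to\mathbb F_2$ uniformly, and set

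$$\beta_a(j)=\sigma_{\Gamma_j(a)}+f_a(j).$$

**Lemma 5.** *Any set of at most $\delta p$ entries of a planted table is jointly uniform.*

*Proof.* Let $I$ index the selected bits of $w$, so that $|I|<\delta_0m$. A linear function of $(\sigma,w_I)$ has the form $\langle Ex+x',w\rangle$ with $x'$ supported on $I$. By the weight bound, $Ex+x'=0$ only if $x=0$ and $x'=0$. Thus $(\sigma,w_I)$ is uniform.

Condition on $w_I$, and among the selected clauses choose $a$ as in Lemma 4. Condition further on the other clauses' affine functions and on all variables except those unique to $a$. This fixes the other selected rows.

At most three coordinates of $\beta_a$ involve fixed variables. They are jointly uniform, because a uniform affine function takes independent uniform values at any three distinct points of $J$. Given $f_a$, the remaining coordinates are independent and uniform because their variables are. So $\beta_a$ is uniform and independent of the other selected entries. Remove $a$ and repeat. ∎

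**The stopping game.** We build a simple bipartite graph. Agent 2's vertices are the gates of the circuit, including inputs and literals. Agent 1's vertices are the clauses and one *relay* for each wire. Join each relay to the two ends of its wire. Join clause $a$ to both literals of each of its variables.

Let $R$ be the number of edges. There are $2dm$ clause edges and at most $2c_0m$ circuit edges. Thus $R=\Theta(p)$, and circuit edges form at most an $\epsilon$ fraction. All degrees are at most $2d$.

In the stopping game, an edge is drawn uniformly and each agent learns its own endpoint. On its turns an agent either passes or presses. Schedule a gate of depth $l$ at turn $2l+1$, which belongs to agent 2. Schedule the relays leaving it at turn $2l+2$, which belongs to agent 1. After all these turns, agent 1 has $2d$ final turns, one for each affine function $f$.

The first press determines the reward as follows.

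| Pressing vertex | Turn | Reward |
|---|---|---|
| Input gate $l$ | Its scheduled turn | $w_l$ |
| Relay | Its scheduled turn | $-1$ on the edge to its source, $+1$ on the edge to its target |
| NAND gate, including literals | Its scheduled turn | $1$ on edges from its incoming relays |
| Clause $a$ | The turn of $f$ | $(-1)^{f(j)+\beta_a(j)+b}$ on the edge to $(\Gamma_j(a),b)$ |

In every other case, including when nobody presses, the reward is $0$. The blueprint always passes. Each reward depends on at most one table entry.

**Dealing the edge.** Since $\mathcal F$ is not laminar, after relabeling there are audiences $S,S'$ with $1\in S\setminus S'$, $2\in S'\setminus S$ and $3\in S\cap S'$. Only these three agents will act.

Let $H=(2d+1)R+1$. Label agent 1's vertices injectively by $\phi(u)\in\mathbb Z_H$. Then label agent 2's vertices injectively by $\psi(v)\in\mathbb Z_H$, so that the differences $\phi(u)-\psi(v)$ are distinct over all edges $uv$. A greedy choice works, since each new label must avoid at most $R$ earlier labels and at most $2dR$ values that would repeat a difference.

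Chance writes independent uniform symbols $x_1,\dots,x_\nu\in\mathbb Z_H$ on channel $S$ and $y_1,\dots,y_\nu\in\mathbb Z_H$ on channel $S'$, where $\nu=\lceil(2d+2)\ln(1/\epsilon)\rceil$. Call a pair *good* if

$$(x_l,y_l)=(\phi(u)+s,\ \psi(v)+s)$$

for some edge $uv$ and shift $s\in\mathbb Z_H$. Good pairs correspond bijectively to choices of $(uv,s)$. A pair is good with probability $R/H\ge1/(2d+2)$, so some pair is good with probability at least $1-\epsilon$.

Agent 3 sees both lists. Its blueprint uses $O(\log R)$ binary actions to announce the index of the first good pair, its shift, and all the other pairs. If no pair is good, it announces that fact and all the pairs.

An incorrect announcement gives reward $-1$. A correct announcement with no good pair gives $0$. Otherwise the reward is that of the stopping game, which is played next.

Given a correct announcement of a good pair, the edge is uniform. The remaining private information of agents 1 and 2 is exactly their endpoints. This defines a game of type $\mathcal F$ for every table, with the stated size bounds and blueprint value $0$. The games of the theorem are those with planted tables.

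**Proof of (a).** Set $\theta=1/(4d)$. Agent 3 never deviates, since doing so changes every rollout from $0$ to $-1$. Nobody deviates after a press, since the reward is already fixed.

Fix an announcement of a good pair. Suppose for now that every estimated reward for pressing differs from its mean by less than $\theta$. A vertex then presses when the mean is at least $1/(2d)$ and passes when it is at most $0$. While nobody has pressed, a vertex's belief is uniform over its *live* edges, those whose other endpoint would not yet have pressed.

We claim that each circuit vertex presses at its scheduled turn exactly when its circuit value is $1$, where a relay carries the value of its source. At other turns it passes, since pressing earns $0$. Edges to vertices scheduled later are live. The claim follows by induction over turns:

- An input gate has mean reward $w_l$.
- A relay has mean $1$ if its source would have pressed, and mean $0$ otherwise.
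- A NAND gate has mean $0$ if all its incoming relays would have pressed. Otherwise an incoming edge is live and the mean is at least $1/(2d)$.

In the final turns, clause $a$ therefore has exactly one live edge for each $j$, namely the edge with $b=\sigma_{\Gamma_j(a)}$. Its mean reward at the turn of $f$ is

$$\frac1d\sum_{j\in J}(-1)^{f(j)+f_a(j)}.$$

This equals $1$ for $f=f_a$ and is at most $0$ otherwise. The clause presses at the turn of $f_a$. Half of the clause edges thus earn $1$, and the other half earn $0$.

Conditional on the earlier seeds, each estimate is a mean of $M$ independent samples. By Hoeffding's inequality, a first inaccurate estimate occurs at some vertex and turn with probability at most $4RTe^{-M\theta^2/2}$. This is at most $\epsilon$ for a suitable $M=O(\log R)$. Including circuit edges and deals with no good pair, the value is at least $1/2-O(\epsilon)$.

During the stopping game the range has at most $R$ elements. During the announcement, search and the blueprint choose the same actions. SPARTA with max range $R$ therefore produces this search policy using at most $2MRT=O(R\log^3R)$ rollouts per agent.

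**Proof of (b).** We first show that for a uniformly random table, even the best joint policy has small expected value. It suffices to consider deterministic policies. An incorrect announcement earns the minimum reward, so we may assume that agent 3 announces correctly.

For each announcement of a good pair, the policy assigns to every vertex the first turn, if any, at which it presses after uninterrupted passing. Define

$$\zeta_z=\mathbf 1[(z,0)\text{ never presses}]-\mathbf 1[(z,1)\text{ never presses}].$$

Let $A$ be the set of clauses whose first press is in a final turn, and let $\tilde f_a$ be the function of that turn. The total reward over clause edges is

$$\sum_{a\in A}\sum_{j\in J}(-1)^{\tilde f_a(j)+\beta_a(j)}\,\zeta_{\Gamma_j(a)}.$$

There are at most $3^m(2d+1)^m$ choices of $(\zeta,A,\tilde f)$. For each choice, this expression is a sum of at most $dm$ independent uniform signs. By the subgaussian maximal inequality, its expected maximum is at most

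$$\sqrt{2dm\cdot m\ln(6d+3)}\le2dm\epsilon\le\epsilon R.$$

Circuit edges contribute at most another $\epsilon R$. The optimal value for a uniform table therefore has expectation at most $2\epsilon$.

Now let $q=\lfloor(\delta p-1)/3\rfloor=\Omega(R)$. Suppose a team procedure makes at most $\epsilon q$ expected evaluations in every planted game. Modify it so that an agent about to exceed $q$ evaluations stops computing and plays a fixed action from then on. By Markov's inequality, this changes the value in each planted game by at most $2\epsilon$.

One play of the modified team, including its final reward, reads at most $3q+1\le\delta p$ table entries. By Lemma 5, each newly read entry is uniform given the earlier answers, even when entries are chosen adaptively. The reward thus has the same distribution under planted and uniform tables.

For a fixed table and fixed random numbers, the modified team is a deterministic joint policy. Its expected reward under a uniform table is therefore at most $2\epsilon$. The original procedure has average value at most $4\epsilon$ over planted tables, and hence value at most $4\epsilon$ in some planted game. Since $\epsilon q=\Omega(R)$, part (ii) follows. ∎
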